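# How Much Capacity Does Width Add? Sharp Bounds for Two Layer ReLU Networks on Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

The unit-wise capacity bound of Neyshabur, Li, Bhojanapalli, LeCun and Srebro for two layer ReLU networks is known to stay tight under a spectral norm constraint, but only on a specially constructed dataset. We determine how far it can be improved on any given dataset. Consider networks of width $h$ with unit spectral norms, and $m$ inputs whose data matrix has singular values $\sigma_1\ge\sigma_2\ge\cdots$. Up to universal constants, $m$ times the Rademacher complexity lies between

$$\Big(\sum_k\min\{k,h\}\,\sigma_k^2\Big)^{1/2}\qquad\text{and}\qquad\sum_{k\le h}\sigma_k+\Big(h\sum_{k>h}\sigma_k^2\Big)^{1/2},$$

and for every spectrum both ends are attained. The spectrum therefore determines the capacity within a factor $O(\sqrt{\log h})$, and in general no more closely. We extend the two-sided estimate to arbitrary unit capacities and impacts. For units of equal capacity and impact, we also characterize the datasets on which the unit-wise bound is tight at a Gaussian initialization of any scale.

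## 1 Introduction

Wide neural networks often generalize well although they can fit random labels. This has motivated capacity bounds that depend on the norms of the weights and not on their number. For two layer ReLU networks, Neyshabur et al. [14] proposed measuring each hidden unit separately. Let the outgoing weight of unit $j$ be at most $\alpha_j$ in magnitude (its *impact*), and let its incoming weights move at most $\beta_j$ from initialization (its *capacity*). The main term in their Rademacher bound is then $\sum_j\alpha_j\beta_j\|X\|_F/m$, where $X$ is the data matrix. Later initialization-dependent bounds cover other activations and other norm constraints [4, 10, 11].

At zero initialization this term is easy to attain by pointing all units in the same direction. Neyshabur et al. proved the stronger statement that it is still attained when a spectral norm constraint forbids such alignment, and concluded that the constraint cannot improve their bound. As a consequence, they showed that the capacity of spectrally bounded networks can grow like $\sqrt h$.

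Their example has input dimension equal to the width and consists of repeated standard basis vectors. The other width-dependent lower bounds we know of also choose the data [7, 15]. The lower bound of Bartlett et al. [3] holds on every dataset, but it comes from linear predictors and does not grow with width. These results leave open how much capacity width adds on a dataset that we do not get to choose.

We answer this question in terms of the singular values of the data. The reason they matter is that a spectral constraint lets any $k$ input directions absorb only a limited total movement of the units. We show that, up to the square root of a logarithm, this is the only saving available on any dataset.

**Contributions:**

- We define a refinement of the unit-wise measure that charges each principal direction of the data separately. It gives an upper bound at every initialization and can be smaller than the unit-wise measure by a power of the width (Theorem 1).
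- Our main result is that at zero initialization this measure is a lower bound on *every* dataset, for all widths, dimensions, impacts and capacities, with no logarithmic loss (Theorem 2).
- For spectrally bounded networks, we find the smallest and the largest capacity compatible with each spectrum, up to universal constants (Theorem 3).
- For equal units and a Gaussian initialization of any scale, we show that the main term of [14] is tight exactly when it is comparable to the refined measure (Theorem 5).

### 1.1 Preliminaries

We study networks $f(x)=\langle v,[Ux]_+\rangle$ with $v\in\mathbb R^h$ and $U\in\mathbb R^{h\times d}$. As in the lower bound of [14], there is a single output. The rows of $U$ and of the initialization $U^0$ are $u_j$ and $u_j^0$.

A training set $\mathcal S=\{x_i\}_{i=1}^m$ has data matrix $X\in\mathbb R^{d\times m}$, assumed nonzero. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. We write $\|\cdot\|_2$ for the spectral norm and call $\|X\|_F^2/\|X\|_2^2$ the stable rank. The letters $c,C$ denote positive universal constants.

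With $\xi$ uniform on $\{\pm1\}^m$, the Rademacher complexity is

$$\mathcal R_{\mathcal S}(\mathcal F)=\frac1m\,\mathbb E_\xi\sup_{f\in\mathcal F}\sum_{i=1}^m\xi_if(x_i).$$

For binary labels and the ramp loss $\ell_\gamma$, contraction gives $\mathcal R_{\mathcal S}(\ell_\gamma\circ\mathcal F)\le\mathcal R_{\mathcal S}(\mathcal F)/\gamma$, so our upper bounds yield margin bounds in the usual way. If $\mathcal F=-\mathcal F$ and all $|f(x_i)|\le\gamma$, the identity $t=[t]_+-[-t]_+$ reverses this inequality up to a factor of two.

## 2 Capacity of Two Layer ReLU Networks on a Given Dataset

### 2.1 A Direction-Wise Measure

Fix $\alpha_j,\beta_j>0$ and a number $s$ with $\max_j\beta_j\le s\le\|\beta\|$. Let

$$\mathcal F=\Big\{x\mapsto\langle v,[Ux]_+\rangle:\ |v_j|\le\alpha_j,\ \ \|u_j-u_j^0\|\le\beta_j,\ \ \|U-U^0\|_2\le s\Big\}.$$

For $s=\|\beta\|$ the last constraint is redundant and $\mathcal F$ is the class in the upper bound of [14]. For $s=\max_j\beta_j$ it is the class in their lower bound. Put $k_*=\|\beta\|^2/s^2\in[1,h]$, and define

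$$\Psi_k=\max\Big\{\sum_j\alpha_jb_j:\ 0\le b_j\le\beta_j,\ \|b\|\le s\sqrt k\Big\},\qquad \Lambda=\Big(\sum_k\Psi_k^2\sigma_k^2\Big)^{1/2}.$$

An update confined to $k$ input directions has Frobenius norm at most $s\sqrt k$, so $\Psi_k$ bounds the unit-wise measure that can be spent on those directions. The sequence $\Psi_k$ is nondecreasing, $\Psi_k/\sqrt k$ is nonincreasing, and $\Psi_k=\sum_j\alpha_j\beta_j$ for $k\ge k_*$. Hence

$$\lambda:=\frac{\Lambda}{\sum_j\alpha_j\beta_j\,\|X\|_F}\in(0,1].$$

This ratio compares the refined measure with the main term of [14].

### 2.2 Upper Bound

**Theorem 1.** *For every training set and every $U^0$,*

$$m\,\mathcal R_{\mathcal S}(\mathcal F)\le2\sqrt{\log_2(4\min\{k_*,d\})}\;\Lambda+\sum_j\alpha_j\|X^\top u_j^0\|.$$

The proof is in Section A.1. It combines the decomposition over units from [14] with a split along principal directions, a familiar device for kernel classes [13]. The second term is the initialization term of [14], unchanged.

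## 3 Lower Bound

The next theorem shows that no further structure in the data can reduce the capacity below $\Lambda$.

**Theorem 2.** *Let $U^0=0$. For all $h,d,m$, all $\alpha,\beta,s$ as above, and every training set,*

$$m\,\mathcal R_{\mathcal S}(\mathcal F)\ge c\,\Lambda.$$

Suppose that $X$ has stable rank at least $k_*$. The indices $k<k_*/2$ then carry at most half of $\|X\|_F^2$. Since $\Psi_k\ge\min\{1,\sqrt{k/k_*}\}\sum_j\alpha_j\beta_j$, we get $\lambda\ge1/2$. So the unit-wise bound is tight on all such datasets, and the repeated orthonormal basis of [14] is one instance.

The proof is in Sections A.2 and A.3. We draw random Gaussian weights to fix the activation patterns, and then take a small step towards the labels. Two requirements pull against each other. The random weights must dominate the step on each data point, or the patterns will change. They must also produce weakly correlated patterns, or the step will have a large spectral norm. On general data, isotropic weights can fail the first requirement, and weights with the covariance of the data can fail the second. We show that a low-rank change to the data covariance always meets both.

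We find this change with a constrained version of the log-determinant potential behind the radial isotropic position of Barthe [2] and Forster [6]. Two other ingredients are borrowed. Clipping singular values under a fourth moment bound follows the proof of the noncommutative Khintchine inequality by Haagerup and Musat [8]. Counting activation changes by anti-concentration is standard in the analysis of wide networks [5].

### 3.1 The Exact Range for a Given Spectrum

Let $\mathcal F_{\rm spec}$ be the class of width $h$ networks with $\|v\|\le1$ and $\|U\|_2\le1$. Other norm bounds only rescale its complexity. Define

$$\Lambda_-=\Big(\sum_k\min\{k,h\}\sigma_k^2\Big)^{1/2},\qquad\Lambda_+=\sum_{k\le h}\sigma_k+\Big(h\sum_{k>h}\sigma_k^2\Big)^{1/2}.$$

Note that $\Lambda_-^2=\sum_{j=1}^h\sum_{k\ge j}\sigma_k^2$. In words, the $j$-th hidden unit adds the squared norm left in the data after $j-1$ principal components are removed. The quantity $\Lambda_+$ is equivalent to the $h$-support norm [1] of the spectrum. By Cauchy–Schwarz, $\Lambda_+\le\sqrt{2+\ln h}\,\Lambda_-$.

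**Theorem 3.** *For every width and every training set,*

$$c\,\Lambda_-\le m\,\mathcal R_{\mathcal S}(\mathcal F_{\rm spec})\le2\Lambda_+.$$

*Moreover, for every $h$ and every $\sigma_1\ge\dots\ge\sigma_d\ge0$, there are training sets $\mathcal S_-$ and $\mathcal S_+$ of $m=d$ points, both with these singular values, such that*

$$m\,\mathcal R_{\mathcal S_-}(\mathcal F_{\rm spec})\le C\Lambda_-,\qquad m\,\mathcal R_{\mathcal S_+}(\mathcal F_{\rm spec})\ge c\,\Lambda_+.$$

The proof is in Section A.4. The set $\mathcal S_+$ is orthogonal. The set $\mathcal S_-$ is built from the Haar basis, so its points are the leaves of a binary tree. On this tree, a unit can make only a bounded number of significant changes of activation along an average path.

**Corollary 4.** *Let $2\le h\le d$ and $\sigma_k^2=\Theta(k^{-a}\sigma_1^2)$ for $k\le d$, with $a$ fixed. On every such training set,*

$$\frac{m\,\mathcal R_{\mathcal S}(\mathcal F_{\rm spec})}{\|X\|_F}=\begin{cases}\Theta(\sqrt h)&0\le a<1,\\ \Theta(h^{1-a/2})&1<a<2,\\ \Theta(1)&a>2.\end{cases}$$

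*For $a=2$ the ratio lies between $\Omega(\sqrt{\log h})$ and $O(\log h)$, and both orders occur.*

This follows by evaluating $\Lambda_-$ and $\Lambda_+$. The unit-wise measure gives $\sqrt h$ for every $a$.

The case $a=2$ also shows that the logarithm in Theorem 1 is necessary. When $h=d$ is a power of two, the networks that attain order $\log h$ on $\mathcal S_+$ lie in $\mathcal F$ with $\alpha_j=h^{-1/2}$ and $\beta_j=s=1$. For these parameters $\Lambda=\Lambda_-$.

### 3.2 Comparison with Existing Results

| # | Reference | Lower bound on $m\mathcal R_{\mathcal S}(\mathcal F_{\rm spec})$ | Training set |
|---|---|---|---|
| (1) | Bartlett et al. [3] | $\lVert X\rVert_F$ | arbitrary |
| (2) | Neyshabur et al. [14] | $\sqrt h\,\lVert X\rVert_F$ | constructed, $d=h$ |
| (3) | Vardi et al. [15] | $\sqrt h\,\lVert X\rVert_F$ | constructed, $d$ large |
| (4) | Theorem 3 | $(\sum_k\min\{k,h\}\sigma_k^2)^{1/2}$ | arbitrary |

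*Table 1: Lower bounds for spectrally bounded networks, up to constants.*

Row (4) implies rows (1) and (2). Inserting identity layers, as suggested in [14], extends it to any depth. Row (3) is a consequence of a fat-shattering bound, which is a stronger type of conclusion on the data constructed there. The $\sqrt h$ lower bound of Golowich et al. [7] requires vector-valued outputs.

Lei and Xie [10] prove a lower bound on arbitrary data for a Frobenius ball around the initialization. They obtain its main term by spending the whole radius on one unit, so under a spectral constraint that argument gives only row (1).

## 4 Capacity at a Gaussian Initialization

When the initialization is large, a unit cannot move far enough to choose its own activation pattern. The results above do not give a lower bound in this regime. Neither does [14], which takes $U^0=0$, nor [10], which needs the radius to be at least the initial norm of some unit.

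To isolate the effect of moving the hidden layer, let $\mathcal F_{\rm fix}\subseteq\mathcal F$ be the subclass with $v=\alpha$.

**Theorem 5.** *Suppose that all $\alpha_j$ are equal and all $\beta_j$ are equal. Let $U^0$ have independent $N(0,\kappa^2)$ entries. For every $\kappa\ge0$, every width and every training set,*

$$c\,\lambda^7\le\frac{m\,\mathbb E_{U^0}\mathcal R_{\mathcal S}(\mathcal F_{\rm fix})}{\sum_j\alpha_j\beta_j\,\|X\|_F}\le C\lambda\sqrt{\ln(2/\lambda)}.$$

The proof is in Section A.5. Thus the main term of [14] is tight up to a constant if and only if $\lambda$ is bounded away from zero, whatever the scale of the initialization. In particular, it is tight whenever the data has stable rank at least $k_*$.

## 5 Discussion

Under a spectral norm constraint, the capacity added by width is governed by the tail of the data spectrum. At zero initialization, the unit-wise bound can be improved by the factor $\lambda$, up to the square root of a logarithm, and on no dataset can it be improved by more. Closing the remaining gap would require information beyond the singular values.

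Our results concern the Rademacher complexity of whole classes with one output, and say nothing about which network an optimizer selects. We have not optimized the constants. We do not expect the exponent 7 in Theorem 5 to be sharp, and we leave the exact loss caused by a large initialization open.

## A Proofs

We rotate coordinates so that $XX^\top=\operatorname{diag}(\sigma_k^2)$, and write

$$G(u)=\sum_i\xi_i[\langle u,x_i\rangle]_+.$$

This function is positively homogeneous. We use three standard facts.

- **(F1) Contraction** [12, Lemma 5]. For 1-Lipschitz $\phi_i$, any function $\psi$ and any set of vectors $w$,
$$\mathbb E\sup_w\Big[\sum_i\xi_i\phi_i(\langle w,x_i\rangle)+\psi(w)\Big]\le\mathbb E\sup_w\big[\langle w,X\xi\rangle+\psi(w)\big].$$
- **(F2) Sheppard's formula.** Centered jointly Gaussian $a,a'$ with correlation $\varrho$ satisfy $\mathbb E[\operatorname{sign}(a)\operatorname{sign}(a')]=\frac2\pi\arcsin\varrho$.
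- **(F3) Chevet–Gordon inequality** [9, Proposition 10.1]. If $\Gamma$ has $h$ independent $N(0,B)$ rows, then $\mathbb E\|\Gamma\|_2\le\sqrt{h\|B\|_2}+\sqrt{\operatorname{tr}B}$.

By the optimality conditions, the maximum defining $\Psi_{2^l}$ is attained at

$$b_{jl}=\min\{\beta_j,t_l\alpha_j\},\tag{1}$$

where $t_l=\infty$ if $2^l\ge k_*$, and otherwise $t_l$ is determined by $\sum_jb_{jl}^2=2^ls^2$. In particular, $b_{jl}$ is positive and nondecreasing in $l$.

### A.1 Proof of Theorem 1

Let $L=\lceil\log_2k_*\rceil$. Split the coordinates into blocks $[2^l,2^{l+1})$ for $0\le l<L$ and a last block $[2^L,\infty)$. Let $w^{(l)}$ be the restriction of $w$ to block $l$, and let $S_l^2$ be the sum of $\sigma_k^2$ over that block. We ignore blocks with $S_l=0$. Set

$$G_j(w)=G(u_j^0+w)-G(u_j^0),\qquad P_j(w)=\sum_l\frac{S_l}{2b_{jl}}\|w^{(l)}\|^2.$$

For either sign, (F1) gives

$$\mathbb E\sup_w[\pm G_j(w)-P_j(w)]\le\sum_l\frac{b_{jl}}{2S_l}\mathbb E\|(X\xi)^{(l)}\|^2=\frac12\sum_lb_{jl}S_l.$$

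Both suprema are nonnegative, as $w=0$ shows. Hence $\mathbb E\sup_w[|G_j(w)|-P_j(w)]\le\sum_lb_{jl}S_l$.

Now let $w_j=u_j-u_j^0$ be a feasible update. We claim that for each $l$,

$$\sum_j\frac{\alpha_j}{b_{jl}}\|w_j^{(l)}\|^2\le2\Psi_{2^l}.$$

A unit with $b_{jl}=\beta_j$ contributes at most $\alpha_jb_{jl}$, so these units contribute at most $\Psi_{2^l}$ in total. Other units exist only when $l<L$, and they have $\alpha_j/b_{jl}=1/t_l$. By the spectral constraint and (1), they contribute at most $2^ls^2/t_l=\sum_jb_{jl}^2/t_l\le\Psi_{2^l}$. This proves the claim.

It follows that $\sum_j\alpha_jP_j(w_j)\le\sum_lS_l\Psi_{2^l}$. Taking the supremum over feasible updates,

$$\mathbb E\sup\sum_j\alpha_j|G_j(w_j)|\le2\sum_lS_l\Psi_{2^l}.\tag{2}$$

There are at most $\log_2(4\min\{k_*,d\})$ blocks, and $\sum_lS_l^2\Psi_{2^l}^2\le\Lambda^2$. The theorem follows from Cauchy–Schwarz and $\mathbb E|G(u_j^0)|\le\|X^\top u_j^0\|$. ∎

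### A.2 A Lower Bound for Data of Large Stable Rank

We first construct the covariance of the random weights.

**Lemma 6.** *Let $y_i$ be nonzero vectors such that $\Sigma=\sum_iy_iy_i^\top$ has trace $1$ and $\|\Sigma\|_2\le1/r$, where $r>0$. For every $\kappa>0$ there is a matrix $B$ with $0\preceq B\preceq\Sigma$ and $\operatorname{rank}(\Sigma-B)\le r$ such that, for $K=\kappa^2I+B$ and $z_i=K^{1/2}y_i/\|K^{1/2}y_i\|$,*

$$Z:=\sum_i\|y_i\|^2z_iz_i^\top\preceq\frac2rI.$$

*Proof.* Let $B$ maximize the smooth function

$$\ln\det K-r\sum_i\|y_i\|^2\ln(y_i^\top Ky_i)$$

over the compact set $0\preceq B\preceq\Sigma$. Its derivative in the direction $ee^\top$ is $w^\top(I-rZ)w$, where $w=K^{-1/2}e$.

If $e\in\operatorname{range}(\Sigma-B)$, then $B+tee^\top$ is feasible for small $t>0$. Hence $w^\top Zw\ge\|w\|^2/r$ on a subspace of dimension $\operatorname{rank}(\Sigma-B)$. Since $Z\succeq0$ has trace $1$, this dimension is at most $r$.

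If $e\in\operatorname{range}(B)$, then $B-tee^\top$ is feasible for small $t>0$. The map $K^{-1/2}$ takes $\operatorname{range}(B)$ onto itself, so $w^\top Zw\le\|w\|^2/r$ on $\operatorname{range}(B)$. For $w\in\ker B$, the bound $y_i^\top Ky_i\ge\kappa^2\|y_i\|^2$ gives

$$w^\top Zw=\sum_i\|y_i\|^2\frac{\kappa^2\langle w,y_i\rangle^2}{y_i^\top Ky_i}\le w^\top\Sigma w\le\frac{\|w\|^2}r.$$

The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Therefore $\|Z\|_2\le2/r$. ∎

The next lemma underlies both Theorem 2 and Theorem 5.

**Lemma 7.** *Let $1\le n\le h$ and let $A\in\mathbb R^{d\times d}$ have $\|A\|_2\le1$. Suppose that $Y=AX$ is nonzero and has stable rank at least $n$, and put $\theta=\|Y\|_F/\|X\|_F$. Let $\mathcal D$ be the set of $h\times d$ matrices $\Delta$ with rows $\|\Delta_j\|\le1$ and with $\|\Delta\|_2\le\sqrt{h/n}$. If $U^0$ has independent $N(0,\kappa^2)$ entries, $\kappa\ge0$, then*

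$$\mathbb E_{U^0,\xi}\sup_{\Delta\in\mathcal D}\sum_{j=1}^hG(u_j^0+\Delta_j)\ge c_0\,\theta^6h\|X\|_F$$

*for a universal constant $c_0>0$.*

*Proof.* The left side is continuous in $\kappa$, so assume $\kappa>0$. Rescale $X$ so that $\|Y\|_F=1$. Then $\Sigma=YY^\top$ has trace $1$ and norm at most $1/n$.

Our update will act on $x_i$ only through $y_i=Ax_i$. Points with $y_i=0$ therefore contribute zero in expectation, and we omit them from all sums. We regard $\Sigma$ as an invertible operator on the span of the $y_i$. Set

$$\delta=\theta/25,\qquad\epsilon=\delta^3,\qquad r=\delta^2n,\qquad\rho=\sqrt{h/n},$$

and take $B,K,z_i,Z$ from Lemma 6.

Let $P$ be the orthogonal projection onto the eigenspace of $\Sigma^{-1/2}B\Sigma^{-1/2}$ with eigenvalue $1$, and let $T=\Sigma^{1/2}P\Sigma^{-1/2}$. Since $P\preceq\Sigma^{-1/2}B\Sigma^{-1/2}$ and $\operatorname{rank}(I-P)\le r$,

$$T\Sigma T^\top\preceq B,\qquad\|TY\|_F\le1,\qquad\|(I-T)Y\|_F^2=\operatorname{tr}\big((I-P)\Sigma\big)\le\delta^2.\tag{3}$$

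**Step 1: the construction.** Write $u_j^0=A^\top\zeta_j+\zeta_j'$ with $\zeta_j\sim N(0,\kappa^2I)$ and $\zeta'_j\sim N(0,\kappa^2(I-A^\top A))$. Let $\Gamma$ have rows $g_j\sim N(0,B)$. All these vectors are independent of each other and of $\xi$. Define

$$a_{ij}=\langle\zeta_j+g_j,y_i\rangle,\qquad\bar a_{ij}=a_{ij}+\langle\zeta_j',x_i\rangle,\qquad\nu_i^2=\operatorname{Var}(a_{ij})=y_i^\top Ky_i.$$

Let $\eta_i\in\{\pm1\}^h$ have entries $\eta_{ij}=\operatorname{sign}(a_{ij})$, and let $\bar\eta_i\in\{0,1\}^h$ have entries $\bar\eta_{ij}=\mathbf 1[\bar a_{ij}>0]$. Put

$$N=\sum_i\xi_i\eta_iy_i^\top,\qquad\bar N=\sum_i\xi_i\bar\eta_iy_i^\top,\qquad M=NT^\top.$$

Let $\Pi_1$ clip the row norms of a matrix at $\delta^{-2}$, and let $\Pi_2$ clip its singular values at $\delta^{-2}\rho$. Define $W=\Pi_2(\Pi_1(M))$. We need three properties of these maps.

- Both are Euclidean projections onto convex sets, so they are 1-Lipschitz in the Frobenius norm.
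- Each multiplies its argument on the left by a contraction, which depends on the argument. So $\|Wy\|\le\|My\|$ for all $y$.
- $\Pi_2$ can also be written as right multiplication by a contraction, so it does not lengthen rows. Hence $\epsilon W\in\mathcal D$.

Under the update $(\Gamma+\epsilon W)A$, the input of unit $j$ on $x_i$ is $\bar a_{ij}+\epsilon t_{ij}$, where $t_{ij}=(Wy_i)_j$.

**Step 2: the linear part of the gain.** We first show that $W$ is close to $N$. Two rows of $N$ satisfy $\langle N_j,N_{j'}\rangle=\xi^\top D\xi$, where $D_{ii'}=\eta_{ij}\eta_{i'j'}\langle y_i,y_{i'}\rangle$. Here $\|D\|_F^2=\operatorname{tr}\Sigma^2\le1/n$, and

$$\mathbb E_\xi(\xi^\top D\xi)^2\le(\operatorname{tr}D)^2+2\|D\|_F^2.$$

For $j=j'$ we have $\operatorname{tr}D=1$. For $j\ne j'$, independence of the units and (F2) give

$$\mathbb E(\operatorname{tr}D)^2=\sum_{i,i'}\|y_i\|^2\|y_{i'}\|^2\Big(\frac2\pi\arcsin\langle z_i,z_{i'}\rangle\Big)^2\le\operatorname{tr}Z^2\le\frac2r.$$

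Consequently,

$$\mathbb E\|N_j\|^4\le3,\qquad\mathbb E\operatorname{tr}\big[(NN^\top)^2\big]\le3h+\frac{4h^2}r\le\frac{7h\rho^2}{\delta^2}.$$

Apply the inequality $[t-t_0]_+\le t^2/(4t_0)$, valid for $t_0>0$, to the row norms and to the singular values of $N$. It shows that $\mathbb E\|\Pi_1N-N\|_F^2$ and $\mathbb E\|\Pi_2N-N\|_F^2$ are each at most $\delta^2h$. By (3), the same bound holds for $\mathbb E\|M-N\|_F^2=h\|(I-T)Y\|_F^2$. The Lipschitz property gives

$$\|W-N\|_F\le\|M-N\|_F+\|\Pi_1N-N\|_F+\|\Pi_2N-N\|_F,$$

so $\mathbb E\|W-N\|_F^2\le9\delta^2h$.

Next, $\nu_i^2\ge\kappa^2\|y_i\|^2$ and $\operatorname{Var}(\bar a_{ij})=\nu_i^2+\kappa^2(\|x_i\|^2-\|y_i\|^2)$. The correlation of $a_{ij}$ and $\bar a_{ij}$ is therefore at least $\|y_i\|/\|x_i\|$. By (F2), and Jensen's inequality with the weights $\|y_i\|^2$,

$$\mathbb E\langle\bar N,N\rangle\ge\frac h\pi\sum_i\|y_i\|^2\frac{\|y_i\|}{\|x_i\|}\ge\frac h\pi\Big(\sum_i\|x_i\|^2\Big)^{-1/2}\ge\frac{h\theta}\pi.$$

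Since $\mathbb E\|\bar N\|_F^2\le h$, Cauchy–Schwarz yields

$$\mathbb E\sum_{i,j}\xi_i\bar\eta_{ij}t_{ij}=\mathbb E\langle\bar N,W\rangle\ge h(\theta/\pi-3\delta).\tag{4}$$

**Step 3: the nonlinear remainder.** Let $t'_{ij}$ be the value of $t_{ij}$ after $\xi_i$ is flipped. The flip changes $M$ by $2\sqrt h\|Ty_i\|$ in Frobenius norm. Together with (3), this gives

$$\Big(\sum_j(t_{ij}-t'_{ij})^2\Big)^{1/2}\le2\sqrt h\,\|Ty_i\|\|y_i\|,\qquad\sum_i\|Ty_i\|\|y_i\|\le1.\tag{5}$$

For any function $\phi$ that does not depend on $\xi$,

$$\mathbb E_\xi[\xi_i\phi(t_{ij})]=\tfrac12\mathbb E_\xi\big[\xi_i(\phi(t_{ij})-\phi(t'_{ij}))\big].\tag{6}$$

The remainder $\phi_{ij}(t)=[\bar a_{ij}+\epsilon t]_+-\epsilon\bar\eta_{ij}t$ is $\epsilon$-Lipschitz, and it is constant on $\{\epsilon|t|<|\bar a_{ij}|\}$. So $|\phi_{ij}(t_{ij})-\phi_{ij}(t'_{ij})|\le\epsilon|t_{ij}-t'_{ij}|E_{ij}$, where

$$E_{ij}=\mathbf 1\big[\epsilon\max\{|t_{ij}|,|t'_{ij}|\}\ge|\bar a_{ij}|\big]\le\mathbf 1\big[|\bar a_{ij}|\le\delta^2\nu_i\big]+\frac{\epsilon^2\big(t_{ij}^2+(t'_{ij})^2\big)}{\delta^4\nu_i^2}.$$

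The last indicator has mean at most $\delta^2$, because $\bar a_{ij}$ is Gaussian with variance at least $\nu_i^2$. By (3),

$$\mathbb E\sum_j(t'_{ij})^2=\mathbb E\sum_jt_{ij}^2\le\mathbb E\|My_i\|^2=h\,y_i^\top T\Sigma T^\top y_i\le h\nu_i^2.$$

Hence $\mathbb E\sum_jE_{ij}\le3\delta^2h$. Now (5), (6) and Cauchy–Schwarz give

$$\Big|\mathbb E\sum_{i,j}\xi_i\phi_{ij}(t_{ij})\Big|\le\epsilon\sqrt h\sum_i\|Ty_i\|\|y_i\|\sqrt{3\delta^2h}\le2\epsilon\delta h.$$

Combining this with (4),

$$\mathbb E\sum_{i,j}\xi_i[\bar a_{ij}+\epsilon t_{ij}]_+\ge\epsilon h(\theta/\pi-5\delta)\ge\epsilon h\theta/10.\tag{7}$$

**Step 4: the norm constraints.** Let $R=60/\theta$. Define a set of units $\mathcal B$ by $\mathcal B=[h]$ if $\|\Gamma\|_2>R\rho$, and $\mathcal B=\{j:\|g_j\|>R\}$ otherwise. We have $\mathbb E\|\Gamma\|_2\le2\rho$ by (F3), and $\mathbb E\|g_j\|^2\le1$. The inequalities of Markov and Jensen give

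$$\mathbb E\sqrt{|\mathcal B|/h}\le\frac2R+\frac1R=\frac\theta{20}.$$

Condition on the Gaussian vectors, which determine $\mathcal B$. By (5) and (6), the units in $\mathcal B$ contribute at most $\epsilon\sqrt{h|\mathcal B|}$ to the conditional expectation of the sum in (7). Set their updates to zero, after which they contribute zero. The resulting update lies in $(R+1)\mathcal D$ and has expected value at least $\epsilon h\theta/20$.

Finally, divide the update and the initialization by $61/\theta\ge R+1$. By homogeneity, we obtain an update in $\mathcal D$ with expected value at least

$$\frac{\theta^5h}{25^3\cdot20\cdot61}$$

at initialization scale $\kappa\theta/61$. Since $\kappa>0$ was arbitrary and $\theta\|X\|_F=1$, the lemma follows. ∎

### A.3 Proof of Theorem 2

For $l\ge0$ let

$$\tilde\sigma_l=\sigma_{2^{l+1}-1},\qquad\tau_l^2=\sum_{l'\ge l}2^{l'}\tilde\sigma_{l'}^2.$$

We consider only the finitely many levels $l$ with $\tilde\sigma_l>0$. We first build directions that serve all levels under one spectral constraint.

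**Lemma 8.** *There are random vectors $p_{l,a}$, $a\in[2^l]$, depending on $\xi$, such that $\sum_{l,a}p_{l,a}p_{l,a}^\top\preceq I$ always and $\mathbb EG(p_{l,a})\ge c_0\tau_l/4$.*

*Proof.* Group the levels according to the value of $\lfloor\log_2\tau_l^2\rfloor$. Let $l_1<l_2<\cdots$ be the last levels of the nonempty groups. Beyond the final group put $l_q=\infty$ and $\tau_\infty=0$. Then $\tau_{l_{q+2}}^2\le\tau_{l_q}^2/2$, and $\tau_l^2\le2\tau_{l_q}^2$ for each $l$ in group $q$.

Let $A_q$ be diagonal, with $k$-th entry $\tilde\sigma_l/\sigma_k\le1$ when $k\in[2^l,2^{l+1})$ for a level $l_q\le l<l_{q+2}$, and zero otherwise. Each coordinate is used by at most two groups, so $\sum_qA_q^2\preceq2I$.

The matrix $A_qX$ has stable rank at least $2^{l_q}$, because its top singular value has at least that multiplicity. For each $l$ in group $q$,

$$\|A_qX\|_F^2=\tau_{l_q}^2-\tau_{l_{q+2}}^2\ge\tau_l^2/4.$$

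Apply Lemma 7 to the data matrix $A_qX$, with $A=I$, $\kappa=0$, and both the width and $n$ equal to $2^{l_q}$. Take a maximizer $\Delta$ and permute its rows uniformly at random. Every row $u$ of $\Delta A_q$ then has $\mathbb EG(u)\ge c_0\|A_qX\|_F$, and the outer products of these rows sum to at most $A_q^2$.

Group $q$ contains fewer than $2\cdot2^{l_q}$ pairs $(l,a)$. Assign a row to each pair by a fixed rule that uses each row at most twice, and let $p_{l,a}$ be half of that row. Then $\sum p_{l,a}p_{l,a}^\top\preceq\frac12\sum_qA_q^2\preceq I$, and $\mathbb EG(p_{l,a})\ge c_0\tau_l/4$. ∎

*Proof of Theorem 2.* We distribute the $h$ units among these directions at random. With $b_{jl}$ as in (1) and $b_{j,-1}=0$, define

$$\omega_{jl}=b_{jl}^2-b_{j,l-1}^2,\qquad V_j^2=\sum_l\omega_{jl}\tau_l^2=\sum_lb_{jl}^2\,2^l\tilde\sigma_l^2,\qquad\pi_{jl}=\frac{\omega_{jl}}2\Big(\frac1{\beta_j^2}+\frac{\tau_l^2}{V_j^2}\Big).$$

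Then $\omega_{jl}\ge0$ and $\sum_l\pi_{jl}\le1$.

Independently of everything else, unit $j$ picks level $l$ with probability $\pi_{jl}$ and then picks $a\in[2^l]$ uniformly. With the remaining probability it sets $u_j=0$. For $\pi_{jl}>0$ let

$$\ell_{jl}=\sqrt{\omega_{jl}/(2\pi_{jl})}\le\beta_j.$$

Let $F_{l,a}$ be the sum of $\ell_{jl}^2$ over the units that picked $(l,a)$. Each such unit receives the weights

$$u_j=\frac{\ell_{jl}}{\sqrt{1+F_{l,a}/s^2}}\,p_{l,a}.$$

Then $\|u_j\|\le\beta_j$ and $U^\top U\preceq s^2\sum p_{l,a}p_{l,a}^\top\preceq s^2I$. With $v=\alpha$, the network belongs to $\mathcal F$.

We have $\mathbb EF_{l,a}=2^{-l}\sum_j\omega_{jl}/2\le s^2/2$. Given that unit $j$ picked $(l,a)$, the mean of $F_{l,a}$ is therefore at most $3s^2/2$. By Jensen's inequality, the conditional mean of $(1+F_{l,a}/s^2)^{-1/2}$ is at least $1/2$. Also,

$$\pi_{jl}\ell_{jl}=\sqrt{\pi_{jl}\omega_{jl}/2}\ge\frac{\omega_{jl}\tau_l}{2V_j}.$$

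The choices are independent of $\xi$ and of the directions, so Lemma 8 gives

$$\mathbb EG(u_j)\ge\frac{c_0}8\sum_l\pi_{jl}\ell_{jl}\tau_l\ge\frac{c_0}{16}V_j.$$

By Minkowski's inequality,

$$m\,\mathcal R_{\mathcal S}(\mathcal F)\ge\frac{c_0}{16}\sum_j\alpha_jV_j\ge\frac{c_0}{16}\Big(\sum_l\Psi_{2^l}^2\,2^l\tilde\sigma_l^2\Big)^{1/2}.$$

The intervals $[2^{l+1}-1,2^{l+2}-1)$, $l\ge0$, partition the positive integers. The $l$-th contains $2^{l+1}$ indices $k$, each with $\sigma_k\le\tilde\sigma_l$ and $\Psi_k^2\le4\Psi_{2^l}^2$. The last sum is therefore at least $\Lambda^2/8$. ∎

### A.4 Proof of Theorem 3

We start with the dataset of smallest capacity. Let $n$ be a power of two and let $\chi_1,\dots,\chi_n$ be the orthonormal Haar basis on $[n]$. Thus $\chi_1\equiv n^{-1/2}$. The indices $2^l<k\le2^{l+1}$ correspond to the dyadic intervals $I$ of depth $l$, and $\chi_k$ equals $\pm|I|^{-1/2}$ on the two halves of $I$ and zero elsewhere.

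**Lemma 9.** *The points $x_i=\sum_{k\le n}\sigma_k\chi_k(i)e_k$, $i\in[n]$, have singular values $\sigma_1,\dots,\sigma_n$. For every width, they satisfy*

$$n\,\mathcal R_{\mathcal S}(\mathcal F_{\rm spec})\le C\Big(\sum_{k\le n}k\sigma_k^2\Big)^{1/2}.$$

*Proof.* The first claim follows from orthonormality. For the second, we dominate $G^2$ by a random quadratic form of small trace.

For a dyadic interval $J$, let $\mu_J=|J|/n$ and $\xi(J)=\sum_{i\in J}\xi_i$, and let $J'$ be its parent. Give the root $[n]$ a formal parent $o$. Define $q_o=n+\xi([n])^2$ and, for every interval $I$ that is not a leaf,

$$q_I=\frac32q_{I'}+\sum_{J:\,J'=I}\frac{\xi(J)^2}{\mu_J^2}.$$

By induction, $\mathbb Eq_I\le16n2^l$ at depth $l$. By definition, $|\xi(J)|\le\mu_J\sqrt{q_{J'}}$ for every $J$.

Given $u$, put $f(i)=\langle u,x_i\rangle$. Let $f_J$ be the mean of $f$ on $J$, with $f_o=0$. Define

$$D_J=f_J-f_{J'},\qquad H_J=\sum_{i\in J}\xi_i(f(i)-f_J),\qquad Q(u)=\sum_J\Big(\mu_Jq_{J'}D_J^2+\frac{H_J^2}{\mu_J}\Big).$$

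Then $Q$ is a positive semidefinite quadratic form in $u$.

**The trace of $Q$.** We have $\mathbb EQ(e_1)=2\sigma_1^2$. Let $\chi_k$ correspond to an interval $I$ of depth $l$, and take $u=e_k$. Then $D_J$ vanishes except at the two children of $I$, and $\sum_J\mu_JD_J^2=\sigma_k^2/n$. Also $H_J=\sigma_k\langle\xi,\chi_k\rangle$ for $J\supseteq I$, and $H_J=0$ otherwise. So $\mathbb EQ(e_k)\le(16+2)2^l\sigma_k^2$, and

$$\mathbb E\operatorname{tr}Q\le18\sum_{k\le n}k\sigma_k^2.$$

**Domination.** We claim that $|G(u)|\le73\sqrt{Q(u)}$. If $Q(u)=0$, then $f\equiv0$. By homogeneity we may otherwise assume $Q(u)=1$.

Set $\varepsilon_J=0$ at the leaves and $\varepsilon_J=q_J^{-1/2}$ at all other nodes, including $o$. Then $\varepsilon_J\le\sqrt{2/3}\,\varepsilon_{J'}$. Let $\gamma_J=\mathbf 1[f_J\ge\varepsilon_J]$. Since $\gamma_o=0$ and $[f(i)]_+=\gamma_{\{i\}}f(i)$, telescoping along paths gives

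$$G(u)=\sum_J(\gamma_J-\gamma_{J'})\big(H_J+f_J\,\xi(J)\big).$$

Call $J$ a switch if $\gamma_J\ne\gamma_{J'}$. At a switch from $1$ to $0$ we have $|D_J|\ge(1-\sqrt{2/3})\varepsilon_{J'}$, and so $q_{J'}D_J^2\ge1/30$. As $Q(u)=1$, the weights $\mu_J$ of these switches sum to at most $30$. On each path, the switches from $0$ to $1$ outnumber them by at most one. Averaging over paths, the weights of all switches sum to at most $61$.

At a switch from $0$ to $1$ we have $0\le f_J\le\varepsilon_{J'}+|D_J|$. At a switch from $1$ to $0$ we have $-|D_J|\le f_J\le\varepsilon_{J'}$. In both cases,

$$|f_J\,\xi(J)|\le\mu_J+\mu_J\sqrt{q_{J'}}\,|D_J|.$$

By Cauchy–Schwarz,

$$|G(u)|\le\sum_{J\text{ switch}}\Big(\mu_J+\mu_J\sqrt{q_{J'}}|D_J|+|H_J|\Big)\le61+\sqrt{2\cdot61}<73.$$

This proves the claim.

Finally, $\|U\|_2\le1$ implies $\sum_jQ(u_j)\le\operatorname{tr}Q$. Therefore

$$n\,\mathcal R_{\mathcal S}(\mathcal F_{\rm spec})=\mathbb E\sup_{\|U\|_2\le1}\Big(\sum_jG(u_j)^2\Big)^{1/2}\le73\sqrt{\mathbb E\operatorname{tr}Q}.\qquad∎$$

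*Proof of Theorem 3.*

**The lower bound.** Take $U^0=0$, $\alpha_j=h^{-1/2}$ and $\beta_j=s=1$ in Theorem 2. Then $\mathcal F\subseteq\mathcal F_{\rm spec}$ and $\Psi_k^2=\min\{k,h\}$.

**The upper bound.** Discard the coordinates with $\sigma_k=0$. Put $a_k=\sigma_k$ for $k\le h$, and $a_k=(h^{-1}\sum_{k'>h}\sigma_{k'}^2)^{1/2}$ for $k>h$. Let $\|u\|_a^2=\sum_ka_k\langle u,e_k\rangle^2$.

If $\|U\|_2\le1$, the rows and columns of $U$ have norm at most one, so $\sum_j\|u_j\|_a^2\le\Lambda_+$. By (F1),

$$\mathbb E\sup_{\|u\|_a\le1}|G(u)|\le2\Big(\sum_k\sigma_k^2/a_k\Big)^{1/2}=2\sqrt{\Lambda_+}.$$

Homogeneity of $G$ now gives $\mathbb E\sup_U(\sum_jG(u_j)^2)^{1/2}\le2\Lambda_+$.

For the two examples, let $n$ be the largest power of two not exceeding $\min\{h,d\}$.

**The set $\mathcal S_-$.** Take the $n$ points of Lemma 9 together with the points $\sigma_ke_k$, $n<k\le d$. The unnormalized Rademacher complexity is subadditive over parts of the training set. By Lemma 9, the first part contributes at most $C\Lambda_-$. By the upper bound just proved, the second contributes at most

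$$4\Big(\min\{h,d\}\sum_{k>n}\sigma_k^2\Big)^{1/2}\le4\sqrt2\,\Lambda_-.$$

**The set $\mathcal S_+$.** Take $x_k=\sigma_ke_k$ for $k\le d$. We use the Hadamard construction of [14] on $n$ units. Choose orthonormal vectors $f_1,\dots,f_n\in\{\pm n^{-1/2}\}^n$, each with at least half of its entries positive. Let $v=n^{-1/2}(1,\dots,1)$. Let $Ue_k=f_k$ if $k\le n$ and $\xi_k=1$, and $Ue_k=0$ otherwise. Since $\langle v,[f_k]_+\rangle\ge1/2$,

$$m\,\mathcal R_{\mathcal S_+}(\mathcal F_{\rm spec})\ge\frac14\sum_{k\le n}\sigma_k\ge\frac18\sum_{k\le h}\sigma_k.$$

The other term of $\Lambda_+$ is at most $\Lambda_-$, so it is covered by the general lower bound. ∎

### A.5 Proof of Theorem 5

Write $\alpha_j=\alpha$ and $\beta_j=\beta$. Then $k_*=h\beta^2/s^2$ and

$$\Psi_k=h\alpha\beta\sqrt{\min\{k/k_*,1\}},\qquad\lambda^2\|X\|_F^2=\sum_k\min\{k/k_*,1\}\,\sigma_k^2.$$

**The upper bound.** The top layer is fixed and $\mathbb E_\xi G(u_j^0)=0$, so the right side of (2) bounds $m\mathcal R_{\mathcal S}(\mathcal F_{\rm fix})$. In $\sum_lS_l\Psi_{2^l}$, the terms with $2^l\le\lambda^2k_*$ sum to at most

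$$h\alpha\beta\|X\|_F\sum_{2^l\le\lambda^2k_*}\sqrt{2^l/k_*}\le4\Lambda.$$

There are at most $\log_2(4/\lambda^2)$ other terms. By Cauchy–Schwarz, they sum to at most $\sqrt{\log_2(4/\lambda^2)}\,\Lambda$.

**The lower bound.** Let $n=\lceil\lambda^2k_*/2\rceil\le h$. The indices $k<n$ account for at most half of $\lambda^2\|X\|_F^2$ in the formula above. Hence $\sum_{k\ge n}\sigma_k^2\ge\lambda^2\|X\|_F^2/2$, and in particular $\sigma_n>0$.

Let $A$ be diagonal with entries $\sigma_n/\sigma_k$ for $k\le n$ and $1$ for $k>n$. Then $AX$ has stable rank at least $n$, and $\theta=\|AX\|_F/\|X\|_F\ge\lambda/\sqrt2$. Put

$$\beta'=\min\{\beta,\ s\sqrt{n/h}\}\ge\beta\lambda/\sqrt2.$$

Every update in $\beta'\mathcal D$ is feasible for $\mathcal F_{\rm fix}$. By Lemma 7 at scale $\kappa/\beta'$ and homogeneity,

$$m\,\mathbb E_{U^0}\mathcal R_{\mathcal S}(\mathcal F_{\rm fix})\ge c_0\,\alpha\beta'\theta^6h\|X\|_F\ge c\,\lambda^7\,h\alpha\beta\|X\|_F.\qquad∎$$
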